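# On robust and exact evasion on an infinite horizon: noncompact games and step-by-step strategies

Claude

*Autonomous unpublished manuscript*

Khlopin showed that, for a compact set of trajectories, the value $+\infty$ of a pursuit–evasion game survives some enlargement of the target if and only if perpetual evasion is possible in an extended game. We strengthen this theorem in two directions. First, we construct an extension for which the equivalence holds without compactness; in the compact case it is Khlopin's extension. Second, for Lipschitz differential games in which one player dominates, we obtain the equivalence in the original game, with piecewise constant feedback, at all initial positions outside countably many Lipschitz hypersurfaces. For simple motions with convex compact control sets, a geometric condition rules out exceptional positions. It is also necessary if the evader's set is a smooth or strictly convex body.

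*Keywords:* extension of a game problem, infinite horizon, robustness of the value, step-by-step strategies.

## Introduction.

An evader who can survive for any prescribed time need not be able to survive forever. Such a gap is usually closed by admitting generalized solutions, as Young [1] and Warga [2] did in optimal control. For differential games, generalized motions underlie the theory of Krasovskii and Subbotin [3]. Abstract extensions were developed by Chentsov [4], and for games with discrimination by Chentsov and Khlopin [5].

Our starting point is [6, Theorem 2]. There the evader selects a compact bundle inside a fixed compact set of trajectories, and the game is extended by limits of bundles. The infinite value is *robust* (insensitive to some enlargement of the target) precisely when it is *exact* (attained) in the extension. Exactness in the original game is deduced when every limit bundle contains an original one, as happens for relaxed programs. It is also noted in [6] that the equivalence for positional strategies follows from the proof of [3, Theorem 60.1]; motions in that setting are limits of step-by-step motions. On a finite horizon, avoidance and avoidance with a margin are compared in [7].

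We first remove compactness, using standard topological tools. The harder question is whether the evader can dispense with limits and evade forever while changing the control finitely often on each bounded interval. Sampling errors may accumulate, while the margin may shrink arbitrarily fast. For one player, Ingalls, Sontag and Wang [8] overcame this by perturbing the initial state. With an opponent no such perturbation need help: almost every position can be robust while none is exact (Example 2). We prove that if either player dominates, the two notions agree off a set of codimension one. For simple motions we then study when they agree everywhere.

Stable bridges, guides and extremal aiming are taken from [3], and the geometric difference of control sets from Pontryagin [9]. Our dominance condition is akin to the sign condition that prevents fattening of fronts in [10]. The additional device is a guide displaced in time. The displacement tends to zero, and its decrease compensates for all sampling errors.

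## Definitions and notation.

Let $T=[0,\infty)$, let $X$ be a metric space, and put $Z=T\times X$. The space $\mathcal C=C(T,X)$ carries the metrizable topology of uniform convergence on bounded intervals.

We write $\beta Y$ for the Stone–Čech compactification of a metrizable space $Y$. Every continuous map of $Y$ into a compact Hausdorff space extends continuously to $\beta Y$ [11], and we denote the extension by the same letter.

For a locally compact Hausdorff space $Y$, let $\mathrm{Cl}(Y)$ be the space of its closed subsets. Its topology is generated by the conditions "meets a given open set" and "misses a given compact set". This space is compact and Hausdorff [12]. For compact $Y$ the topology is that of Vietoris, with $\varnothing$ isolated.

## The game problem.

Let $\mathbf V$ be **any** nonempty family of nonempty subsets (bundles) of $\mathcal C$. The evader names $\Phi\in\mathbf V$, and the pursuer replies with $x\in\Phi$. For a payoff $c:\mathcal C\to[0,\infty]$ the value is
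$$\sup_{\Phi\in\mathbf V}\inf_{x\in\Phi}c(x).$$

## Extension of the game problem.

Extend the time coordinate to $\tau:\beta Z\to[0,\infty]$ and put $\widehat Z=\{\tau<\infty\}$. This space is locally compact and is the union of the compact sets $\{\tau\le n\}$, so it is normal.

The graph $\gamma(x)$ of $x\in\mathcal C$ meets each $\{\tau\le n\}$ in a compact set, and hence is closed in $\widehat Z$. The map $\gamma:\mathcal C\to\mathrm{Cl}(\widehat Z)$ is continuous. Indeed, meeting an open set is clearly an open condition on $x$. If $\gamma(x)$ misses a compact set $D\subset\{\tau\le n\}$, then the graph of $x|_{[0,n]}$ is at positive distance from the closed set $D\cap Z$, so nearby graphs miss $D$ too.

Thus $\gamma$ extends to $\beta\mathcal C$. We regard $\xi\in\beta\mathcal C$ as a generalized trajectory with graph $\gamma(\xi)$. In the extended game the evader chooses from
$$\widehat{\mathbf V}=\text{the closure of }\{\mathrm{cl}_{\beta\mathcal C}\Phi:\Phi\in\mathbf V\}\text{ in }\mathrm{Cl}(\beta\mathcal C).$$

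If, as in [6], all bundles are compact subsets of one compact set $\mathbf K\subset\mathcal C$, these closures stay inside $\mathbf K$. Then $\widehat{\mathbf V}$ is exactly the Vietoris closure used in [6].

## Existence of the maximin.

**Theorem 1.** *For every continuous $c:\mathcal C\to[0,\infty]$,*
$$\max_{\Psi\in\widehat{\mathbf V}}\min_{\xi\in\Psi}c(\xi)=\sup_{\Phi\in\mathbf V}\inf_{x\in\Phi}c(x).$$

*Proof.* The inequality $\min_\Psi c>a$ says that $\Psi$ misses a compact set, and $\min_\Psi c<a$ says that it meets an open set. So $\Psi\mapsto\min_\Psi c$ is continuous on the compact space $\widehat{\mathbf V}$. At the points $\mathrm{cl}\,\Phi$, which are dense, it equals $\inf_\Phi c$. $\square$

## The abstract pursuit–evasion problem.

For a closed target $M\subset Z$ put, with $\inf\varnothing=\infty$,
$$c_M(x)=\inf\{t:(t,x(t))\in M\},\qquad C_M=\sup_{\Phi\in\mathbf V}\inf_{x\in\Phi}c_M(x).$$
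An *enlargement* of $M$ is a closed set $N\subset Z$ with $M\subset\operatorname{int}N$. Following [6], the value $C_M=\infty$ is *robust* if $C_N=\infty$ for some enlargement $N$. It is *exact* if $c_M\equiv\infty$ on some bundle.

Let $\widehat M$ be the closure of $M$ in $\widehat Z$. The extended payoff
$$\widehat c_M(\xi)=\inf\{\tau(z):z\in\gamma(\xi)\cap\widehat M\}$$
agrees with $c_M$ on $\mathcal C$. Let $\widehat C_M$ be the value of the extended game.

**Theorem 2.** *For every metric space $X$, every family $\mathbf V$ and every closed $M$, the value $C_M=\infty$ is robust if and only if the value $\widehat C_M=\infty$ is exact. Moreover, whether finite or not, $\widehat C_M=\sup_N C_N$, where $N$ ranges over the enlargements of $M$.*

*Proof.* Let $\Psi\in\widehat{\mathbf V}$ and $\theta\in[0,\infty]$ be such that
$$F=\{\tau\le\theta\}\cap\bigcup_{\xi\in\Psi}\gamma(\xi)$$
misses $\widehat M$. We find an enlargement with $C_N\ge\theta$.

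The union above is closed. Indeed, if $z$ is outside it, each $\gamma(\xi)$ misses a compact neighbourhood $D_\xi$ of $z$. Finitely many of the open sets $\{\xi':\gamma(\xi')\cap D_\xi=\varnothing\}$ cover $\Psi$, and the intersection of the corresponding $D_\xi$ misses the union.

By normality, $\widehat M$ has a closed neighbourhood $N'$ disjoint from $F$. Put $N=N'\cap Z$. For finite $s\le\theta$ the open set
$$\{\xi:\gamma(\xi)\cap N'\cap\{\tau\le s\}=\varnothing\}$$
contains $\Psi$, and therefore contains some $\Phi\in\mathbf V$. Hence $C_N\ge\theta$. This shows that $\sup_NC_N\ge\widehat C_M$ and, with $\theta=\infty$, that exactness in the extension implies robustness.

Conversely, let $N$ be an enlargement with $C_N>0$. Take a continuous $g:Z\to[0,1]$ equal to $1$ on $M$ and to $0$ off $\operatorname{int}N$. For $s<C_N$ the set
$$\{\xi:\gamma(\xi)\cap\{g>1/2,\ \tau<s\}=\varnothing\}$$
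is closed and contains some $\Phi\in\mathbf V$. The members of $\widehat{\mathbf V}$ contained in it therefore form a nonempty compact family. These families decrease as $s$ grows, so they have a common member $\Psi$. Since $g=1$ on $\widehat M$, we get $\widehat c_M\ge C_N$ on $\Psi$. Both remaining assertions follow. $\square$

**Example 1.** Let $X=\mathbb R$, let $\mathbf V$ consist of the singletons $\{x\equiv k\}$, $k\in\mathbb N$, and let $M=\{(k,k):k\in\mathbb N\}$. The $1/3$-neighbourhood of $M$ shows that $C_M=\infty$ is robust. It is not exact, and Vietoris limits within $\mathcal C$ add no bundles. So the extension of [6] does not suffice without compactness.

**Corollary 1.** *If a compact bundle $\Phi\in\mathbf V$ avoids $M$, then $C_M=\infty$ is robust.*

Indeed, such a bundle belongs to $\widehat{\mathbf V}$.

**Remark 1.** Theorem 2 contains [6, Theorem 2] and is proved independently of it. The argument in [6] treats the set of trajectories that meet $M$ as closed. This can fail: take $x_k(t)=t/k$ and $M=T\times\{1\}$.

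## The pursuit–evasion game with step-by-step strategies.

Let $X=\mathbb R^d$ and consider the system
$$\dot x=f(t,x,u,v),\qquad u\in P,\quad v\in Q.\tag{1}$$
The pursuer's set $P$ and the evader's set $Q$ are nonempty finite-dimensional compacta. We assume that $f$ is continuous, is locally Lipschitz in $(t,x)$ uniformly in $(u,v)$, and satisfies $|f|\le a(t)(1+|x|)$ with $a$ locally integrable. (The Lipschitz condition in $t$ is not imposed in [6].)

A *step-by-step strategy* from $(t_0,x_0)$ consists of times $t_0<t_1<\dots\to\infty$ and rules choosing a constant control $v_k\in Q$ on $[t_k,t_{k+1})$ from $x|_{[t_0,t_k]}$. Its *motions* are the solutions of (1) generated by all measurable $u(\cdot)$. Its bundle is the closure of the set of its motions. All motions from a given position are uniformly bounded and uniformly Lipschitz on bounded intervals, so bundles are compact.

These bundles define a game on $[t_0,\infty)$. We call the position $(t_0,x_0)$ *robust* or *exact* if the value $C_M=\infty$ is so in this game. From now on exactness refers to the **original** game.

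Put
$$H(t,x,p)=\max_{v\in Q}\min_{u\in P}\langle p,f(t,x,u,v)\rangle .$$
We say that the evader ($\sigma=1$) or the pursuer ($\sigma=-1$) *dominates* if for every $(t,x)$ there is $\zeta\in\mathbb R^d$ with
$$\sigma\big(H(t,x,p)-\langle p,\zeta\rangle\big)>0\quad\text{for all }p\ne0.\tag{2}$$
For instance, one player dominates if $f=g(t,x)+v-u$ and $P,Q$ are balls of different radii. The vectors $\zeta$ satisfying (2) form a convex set, and each remains valid near $(t,x)$. By a partition of unity we may thus fix a smooth field $\zeta(t,x)$ satisfying (2).

**Theorem 3.** *Suppose that one player dominates in (1), and let $M$ be any closed target.*

1. *Every exact position is robust.*
2. *The set $E$ of robust positions that are not exact is nowhere dense and lies in countably many Lipschitz hypersurfaces of $\mathbb R^{1+d}$.*
3. *If the evader dominates, then at every fixed initial time the section of $E$ is a nowhere dense null subset of $\mathbb R^d$, and every robust state is a limit of exact states.*

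We need two lemmas. For $W\subset T\times\mathbb R^d$, let $W_s$ be its section at time $s$, and let $W^n=W\cap\{s\le n+2\}$.

**Lemma 1.** *Let $(t_*,x_*)$ be robust. There is a closed set $W\subset[t_*,\infty)\times\mathbb R^d$ that contains $(t_*,x_*)$, misses $M$, and has the following property. Each $W^n$ is compact, and there is a constant $A_n$ such that for all $(s,y)\in W^n$, $h\in(0,2]$ and $|p|=1$, some $y^+\in W_{s+h}$ satisfies*
$$|y^+-y|\le A_nh,\qquad\langle p,y^+-y\rangle\le hH(s,y,p)+A_nh^2.\tag{3}$$

*Proof.* Take an enlargement $N$ and strategies $S_j$ whose motions avoid $N$ up to time $j$. Let $W$ consist of all limits of points $(s_i,x_i(s_i))$, where $x_i$ is a motion of $S_{j_i}$ and $j_i\to\infty$. This set is closed, contains $(t_*,x_*)$ and misses $\operatorname{int}N$. Each $W^n$ is bounded.

Let $(s,y)$ be such a limit. For $v\in Q$ choose $u(v)$ minimizing $\langle p,f(s,y,\cdot,v)\rangle$. Keep the pursuer's control for $x_i$ until time $s_i$, and afterwards answer each $v_k$ by $u(v_k)$. This gives another motion $x_i'$ of $S_{j_i}$. For large $i$, almost everywhere on $[s_i,s_i+h]$ we have
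$$|\dot x_i'|\le A_n,\qquad\langle p,\dot x_i'\rangle\le H(s,y,p)+A_nh+o(1),$$
with $A_n$ determined by local bounds and Lipschitz constants of $f$. Take for $y^+$ a cluster point of $x_i'(s_i+h)$. $\square$

**Lemma 2.** *Assume (2) and let $W$ be as in Lemma 1. There are $\alpha,\delta\in(0,1)$ such that $(t_0,x_0)\in T\times\mathbb R^d$ is exact whenever, for some $\ell_0\in(0,\delta)$, we have $s_0:=t_0+\sigma\ell_0\in[t_*,t_*+1]$ and*
$$|y_0-\sigma\ell_0\zeta(s_0,y_0)-x_0|\le\alpha\ell_0\quad\text{for some }y_0\in W_{s_0}.\tag{4}$$

*Proof.* Put $m_n=\min\{1,\operatorname{dist}(W^n,M)\}>0$. Choose a nonincreasing sequence $r_n\in(0,1]$ such that the left side of (2) is at least $r_n$ on $W^n$ for $|p|=1$.

*One step.* Let $n\le t<t+h\le n+1$, and let $0<\ell^+<\ell\le1$ satisfy $\Delta:=\ell-\ell^+\le h/2$. Put
$$s=t+\sigma\ell,\qquad s^+=t+h+\sigma\ell^+,$$
so that $s^+-s=h-\sigma\Delta\in[h/2,3h/2]$. Suppose that $y\in W_s$ and that
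$$e=y-\sigma\ell\zeta(s,y)-x(t)$$
satisfies $|e|\le\ell$. Write $e=|e|p$ with $|p|=1$. On $[t,t+h)$ let the evader use a control attaining the maximum in $H(s,y,p)$. Take $y^+\in W_{s^+}$ from Lemma 1 and put
$$e^+=y^+-\sigma\ell^+\zeta(s^+,y^+)-x(t+h).$$

There is $B_n\ge1$, depending only on $n,W,f,\zeta$, such that for every control of the pursuer
$$|(t',x(t'))-(s,y)|\le B_n(\ell+h)\quad\text{for }t'\in[t,t+h],\tag{5}$$
$$|e^+-e|\le B_nh,\qquad\langle p,e^+-e\rangle\le-r_n\Delta+B_nh(\ell+h).\tag{6}$$
Indeed, all points involved lie in a compact set determined by these data, which gives (5). Next,
$$e^+-e=(y^+-y)+\sigma\Delta\,\zeta(s,y)-\sigma\ell^+\big(\zeta(s^+,y^+)-\zeta(s,y)\big)-\big(x(t+h)-x(t)\big).$$
Each term is $O(h)$, and the third is $O(h\ell)$. By (5) and the choice of the control,
$$\langle p,x(t+h)-x(t)\rangle\ge hH(s,y,p)-O(h(\ell+h)).$$
Together with (3) this yields
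$$\langle p,e^+-e\rangle\le-\sigma\Delta\big(H(s,y,p)-\langle p,\zeta(s,y)\rangle\big)+O(h(\ell+h)),$$
which proves (6).

*The displacement.* On $[n,n+1)$ put $r(t)=r_n$ and $K(t)=K_n:=4B_n/r_n$. Choose a positive nonincreasing function $\mu$, affine on each $[n,n+1]$, with
$$\mu(n)\le\min\Big\{\frac1{2K_n+2},\ \frac{m_n}{4B_n}\Big\}.$$
Put $\psi(t)=\mu(t)\exp(-\int_0^tK)$, $\delta=\psi(t_*+2)$ and $\alpha=r(t_*+3)/4$.

Given $t_0,\ell_0$ as in the statement, we have $t_0\le t_*+2$, so $\ell_0\le\psi(t_0)$. Hence $\ell(t)=\ell_0\psi(t)/\psi(t_0)$ satisfies, almost everywhere on $[n,n+1]$,
$$\ell\le\frac{m_n}{4B_n},\qquad K_n\ell\le-\dot\ell\le\frac12.\tag{7}$$
Define
$$\rho(t)=\frac12\int_t^\infty r(t')\,|\dot\ell(t')|\,dt'.$$
Then $0<\rho\le\ell$. Since $\ell(t_0+1)\le\ell_0/2$, we also have $\rho(t_0)\ge\alpha\ell_0$.

*The strategy.* Take a partition of $[t_0,\infty)$ containing all integers greater than $t_0$, with finitely many steps in each $[n,n+1]$, whose lengths there satisfy
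$$2B_nh\le\rho(n+1),\qquad h\Big(2+\frac{B_n}{\rho(n+1)}\Big)\le\ell(n+1).\tag{8}$$
We claim that at every partition time $t$ there is $y\in W_{t+\sigma\ell(t)}$ with $|e|\le\rho(t)$. At $t_0$ this follows from (4). If it holds at $t$, the evader picks such a $y$ and makes the step described above, with $\ell=\ell(t)$ and $\ell^+=\ell(t+h)$.

If $|e|\le\rho(n+1)/2$, then (6) and (8) give $|e^+|\le\rho(n+1)\le\rho(t+h)$. Otherwise, using $\ell\le\ell^++h$, (6) and (8),
$$|e^+|\le|e|+\langle p,e^+-e\rangle+\frac{|e^+-e|^2}{2|e|}\le\rho(t)-r_n\Delta+2B_nh\ell^+.$$
By (7), $\Delta\ge K_nh\ell^+$. Hence $|e^+|\le\rho(t)-r_n\Delta/2=\rho(t+h)$, proving the claim.

By (5), (7) and $h\le\ell$, on $[n,n+1]$ the graph of every motion stays within $m_n/2$ of $W^n$. The same holds for limits of motions, so the bundle avoids $M$. $\square$

*Proof of Theorem 3.* Assertion 1 is Corollary 1.

Let $(t_*,x_*)\in E$ with $t_*>0$. By Lemma 2 with $(s_0,y_0)=(t_*,x_*)$, all positions
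$$(t_*-\sigma\ell,\,x),\qquad0<\ell<\min\{\delta,t_*\},\qquad|x-x_*+\sigma\ell\zeta(t_*,x_*)|<\alpha\ell,$$
are exact. Thus each point of $E$ off the hyperplane $t=0$ is the vertex of an open truncated cone disjoint from $E$. In particular, $E$ is nowhere dense.

Shrinking these cones, we may take them to be translates of countably many circular cones $\Gamma_j$, truncated at radii $\varrho_j$. Split the points using $\Gamma_j$ into countably many sets of diameter less than $\varrho_j$. For $z,z'$ in one such set, neither $z-z'$ nor $z'-z$ lies in $\Gamma_j$. The set therefore lies in a Lipschitz graph over the hyperplane orthogonal to the axis of $\Gamma_j$. This proves assertion 2.

Let $\sigma=1$ and let $(t_*,x_*)$ be robust. For small $\ell_0$, Lemma 1 gives $y_0\in W_{t_*+\ell_0}$ within $O(\ell_0)$ of $x_*$. Lemma 2 with $t_0=t_*$ then gives a ball of exact states of radius $\alpha\ell_0$, at distance $O(\ell_0)$ from $x_*$. So $x_*$ is a limit of exact states, and the section of $E$ is nowhere dense. None of its points has outer density one, so it is null by Lebesgue's density theorem. $\square$

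## Illustration: simple motions.

Let $f=v-u$, where $P,Q\subset\mathbb R^d$ are convex and compact. Then $H=h_Q-h_P$, the difference of the support functions. We use standard facts about convex sets from [13]; a *body* is a convex compact set with interior points. At time $t_{k+1}$ the evader can compute the mean $\bar u_k\in P$ of $u$ over $[t_k,t_{k+1}]$.

**Remark 2.** A position is robust if there is a closed set $W$ disjoint from $M$ such that, for every $\eta>0$, some strategy keeps the graphs of all motions within $\eta$ of $W$. To see this, take an enlargement $N$ disjoint from $W$. On a bounded time interval all graphs lie in one compact set, whose intersection with $N$ is at positive distance from $W$.

The next two examples show the limits of Theorem 3. In both, $(q_k)$ is a sequence in which every rational number occurs infinitely often.

**Example 2.** Let $P,Q$ be bodies symmetric about $0$. If one lies in the interior of the other, Theorem 3 applies. Otherwise $h_P(p)=h_Q(p)>0$ for some unit vector $p$. Put
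$$M=\bigcup_k\,\{k\}\times\{x:\langle p,x\rangle=q_k\}.$$
No position is exact: the pursuer makes $\langle p,x(t_1)\rangle$ rational and then keeps it constant. Yet every position with irrational $\langle p,x_0\rangle$ is robust by Remark 2. Indeed, with constant step $h$, the rule $\langle p,v_k\rangle=\langle p,\bar u_{k-1}\rangle$ keeps $\langle p,x(t)-x_0\rangle=O(h)$ for all $t$. So for symmetric bodies, dominance is necessary and sufficient for $E$ to be null for all targets.

**Example 3.** Let $d=2$, $P=[-1,1]\times\{0\}$, and let $Q$ be the sum of $P$ and the unit disc. The evader dominates. Put
$$M=\{(t,x):x_2\le t-e^{-t}\}\cup\{(k,q_k,k):k\in\mathbb N\}.$$
For irrational $\xi$, the position $(t_0,\xi,t_0)$ is robust, as the rule $v_k=\bar u_{k-1}+(0,1)$ shows. Since $t-x_2$ never decreases, avoiding $M$ requires $v_k\in[-1,1]\times\{1\}$ at every step. The pursuer then wins as in Example 2. Thus $E\subset\mathbb R^3$ can have positive area, and codimension one in Theorem 3 is sharp.

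The following condition removes all exceptional positions:
$$\text{every }q\in Q\text{ lies in a set }z+\lambda P\subset Q\text{ with }\lambda>1.\tag{$*$}$$
Here $z$ and $\lambda$ may depend on $q$. With $\lambda=1$ this would be the classical condition that $P$ is a Minkowski summand of $Q$, which is insufficient by Example 3.

**Theorem 4.** *Let $f=v-u$ with $P,Q$ convex and compact.*

1. *If $(*)$ holds, then for every closed target a position is robust if and only if it is exact.*
2. *Suppose that $Q$ is a smooth body, or that $Q$ is a strictly convex body, or that $P$ is a summand of $Q$. If robustness of $(0,0)$ implies its exactness for every closed target, then $(*)$ holds.*

*Proof of assertion 1.* Let $R=\{w:w+P\subset Q\}$. Let $R^\circ$ be the set of $w\in R$ such that
$$w+\theta(P-u_*)\subset R\quad\text{for some }u_*\in P,\ \theta>0.\tag{9}$$
The number $\theta$ can always be decreased, and it follows that $R^\circ$ is convex.

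If $q=z+\lambda u$ as in $(*)$, then $w=z+(\lambda-1)u$ satisfies (9) with $u_*=u$ and $\theta=\lambda-1$. Hence $Q=P+R^\circ=P+R$.

An extreme point $w$ of $R$ is the only point left after successively maximizing suitable linear functionals over $R$. Let $u\in P$ survive the same maximizations over $P$. Every decomposition of $u+w$ in $P+R$ then has second term $w$, so $w\in R^\circ$. Since $R$ is the convex hull of its extreme points, $R^\circ=R$.

Consider a robust position; by translation, take it to be $(0,0)$. Let strategies $S_j$ avoid an enlargement $N$ up to time $j$. Against each, let the pursuer choose $u$ so that $v_k-u\in R$. A limit point of these motions is a path $y$ with $y(0)=0$ and $\dot y\in R$ whose graph avoids $\operatorname{int}N$. Let $m_n\in(0,1]$ be a lower bound for the distance from the graph of $y|_{[n,n+1]}$ to $M$. Let $L\ge1$ bound the norms of the points of $P,Q,R$.

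Choose $\ell_0>\ell_1>\dots>0$ with $\ell_n\le m_n/(8L)$. Let $\ell(t)$ decrease from $\ell_n$ to $\ell_{n+1}$ with slope $-1$ on $J_n=[n,n+\ell_n-\ell_{n+1}]$, and be constant on the rest of $[n,n+1]$. Put
$$w=y(\ell_0)/\ell_0\in R,\qquad z(t)=y(t+\ell(t))-\ell(t)w.$$
Then $z(0)=0$, $\dot z\in R$ almost everywhere, and $\dot z=w$ on every $J_n$. Also $|z-y|\le m_n/4$ on $[n,n+1]$. Take $u_*$ and $\theta\le1$ from (9) for this $w$, and set
$$\eta_n=\min\Big\{\frac{\theta|J_n|}{1+\theta},\ \frac{m_n}{28L}\Big\}.$$

We construct steps $[t_k,t_{k+1})$ of lengths $h_k$, starting with $h_0=\eta_0$. Suppose the step containing $n$ has length $h\le\eta_n$. Follow it by steps of lengths $h/(1+\theta),\,h/(1+\theta)^2,\dots$ until the length is at most $\eta_{n+1}$. These steps lie in $J_n$, because $h+h/\theta\le|J_n|$. Then keep the length constant up to and including the step containing $n+1$.

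Use the feedback
$$v_k=u_*+\frac{z(t_{k+1})-x(t_k)}{h_k}.$$
It gives $x(t_{k+1})=z(t_{k+1})-h_k(\bar u_k-u_*)$. To check admissibility, let $w_k\in R$ be the mean of $\dot z$ over step $k$. Then $v_0=u_*+w_0$, and for $k\ge1$
$$v_k=\begin{cases}\bar u_{k-1}+w_k,&h_{k-1}=h_k,\\ \bar u_{k-1}+w+\theta(\bar u_{k-1}-u_*),&h_{k-1}=(1+\theta)h_k.\end{cases}$$
All these vectors lie in $P+R=Q$, by (9).

On step $k$ we have $|x-z|\le7Lh_k$. Hence $|x-y|\le m_n/2$ on $[n,n+1]$ for all motions, and the position is exact. The converse is Corollary 1.

*Proof of assertion 2.* We proceed in three steps.

*Step 1. For every convex compact $S$ with $P\subset Q+S$, there are $\kappa\in(0,1]$ and $v\in Q$ with*
$$P\subset\kappa v+(1-\kappa)Q+S.\tag{10}$$
The function
$$D(\kappa)=\min_{v\in Q}\max_{u\in P}\operatorname{dist}\big(u,\ \kappa v+(1-\kappa)Q+S\big)$$
is nondecreasing. Suppose it is positive on $(0,1]$. Choose a positive continuous function $\varepsilon$ with $\varepsilon(n)=D(n^{-2})$ for integers $n\ge1$, and put
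$$M=\{(t,x):\operatorname{dist}(x,-tS)\ge\varepsilon(t)\}.$$
With constant step $h$, choose $v_k\in Q$ so that $\bar u_{k-1}-v_k\in S$. Then $x(t_k)\in h(v_0-\bar u_{k-1})-(k-1)hS$. So $\operatorname{dist}(x(t),-tS)=O(h)$ uniformly in $t$, and $(0,0)$ is robust by Remark 2.

Now take any strategy, with first step of length $h$ and first control $v$. A constant control $u$ gives $x(n)\in hv+(n-h)Q-nu$ for $n\ge h$. For $n\ge\max\{h,1/h\}$ and a suitable $u$,
$$\operatorname{dist}(x(n),-nS)\ge nD(h/n)\ge\varepsilon(n).$$
Thus $(0,0)$ is not exact, a contradiction. This proves (10). Comparing support functions in (10), we obtain
$$h_P(p)=h_Q(p)+h_S(p)\ \Longrightarrow\ \langle p,v\rangle=h_Q(p).\tag{11}$$

*Step 2. If $Q$ is a smooth or strictly convex body, then $P$ is a summand of $Q$.* For $d=1$ the alternative is $P=Q+S$, and then (11) makes $v$ both endpoints of $Q$. Let $d\ge2$. It suffices to prove that $H=h_Q-h_P$ is convex, for then it is a support function.

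Call a segment on a line missing $0$ a *cap* if $H$ lies on or above its chord there. We claim that $h_Q$ is affine on every cap. Let $\Gamma$ be the cone spanned by the cap, and let $\Lambda$ be a linear functional equal to $-H$ at its ends. Then $\Lambda\ge-H$ on $\Gamma$. As $H$ is Lipschitz, for large $A$ the sublinear function $\Lambda+A\operatorname{dist}(\cdot,\Gamma)$ majorizes $-H$ everywhere. It is therefore the support function of a set $S$ with $P\subset Q+S$. By (11), both ends of the cap are outer normals to $Q$ at one point $v$. This proves the claim.

Suppose $H$ is not convex. By continuity, it is not convex on some line missing $0$, which we identify with $\mathbb R$. This line contains a cap $[a,b]$ inside which $H$ is strictly above its chord. For smooth $Q$ this is impossible, since $Q$ would have two independent normals at one point.

For strictly convex $Q$, the function $h_Q$ is differentiable off $0$. Let $I\supset[a,b]$ be the maximal interval on which $h_Q$ is affine, and suppose it has a finite right end $\omega$. On $[a,\omega]$ the function $H$ is concave and not affine. So it is strictly above its chord on $(a,\omega)$, and $H'_-(\omega)$ is less than the slope of that chord. Differentiability of $h_Q$ and convexity of $h_P$ give $H'_+(\omega)\le H'_-(\omega)$. Hence $H$ is below the extended chord at some $\omega'>\omega$.

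Rotate this line slightly downwards about its point over $a$. It is then strictly below $H$ on $(a,\omega]$ and above $H$ at $\omega'$. Its first crossing with $H$ after $\omega$ gives a cap starting at $a$ and reaching beyond $\omega$. This contradicts the maximality of $I$. The left end is treated in the same way, so $h_Q$ is affine on the whole line. If $e$ is the direction of the line, it follows that $h_Q(e)+h_Q(-e)=0$, which is impossible for a body.

*Step 3.* In all cases we now have $Q=P+R$ with $R$ convex and compact. Let $q=u+w$ with $u\in P$, $w\in R$. Apply (10) to $S=\{-w\}$ and write $v=u_*+w_*$ with $u_*\in P$, $w_*\in R$. Then
$$P+w\subset\kappa u_*+(1-\kappa)P+R.$$
Adding $\kappa(P-u_*)$ to both sides gives $(1+\kappa)P+w-\kappa u_*\subset Q$. The left side contains $q$, so $(*)$ holds. $\square$

**Corollary 2.** *Let $f=v-u$, $|u|\le a$, $|v|\le b$, with $a,b>0$.*

- *If $b>a$, then $E$ is empty for every closed target.*
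- *If $b<a$, then $E$ always lies in countably many Lipschitz hypersurfaces, and is nonempty for some target.*
- *If $b=a$, then $E$ has full measure for some target.*

This follows from Theorems 3 and 4 and Example 2. Even the first case is not covered by [6, Corollaries 1 and 2]: the bundle $\{x\equiv x_0\}$ is a limit of step-by-step bundles but contains none of them.

**Remark 3.** We leave open the exact criterion for arbitrary convex compact $P,Q$. However, $(*)$ is the criterion for all such pairs once the evader has one additional free coordinate, that is, in the game with $P'=P\times\{0\}$ and $Q'=Q\times[-1,1]$.

Indeed, $(*)$ holds for $P',Q'$ exactly when it holds for $P,Q$, which gives sufficiency. For necessity, suppose that $H$ is strictly above a chord at a point $p_0\ne0$ of a line $p_0+se$. Lift this line to $(p_0+se,\eta s)$. For small $\eta>0$, the point $s=0$ is interior to a cap of the new game, while $h_{Q'}=h_Q+\eta|s|$ is not affine near it. This contradicts the claim on caps in Step 2, whose proof used no regularity of $Q$. So $P'$ is a summand of $Q'$, and assertion 2 of Theorem 4 applies.
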